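\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bef}{\mathbf{f}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\btheta}{\boldsymbol{\theta}}
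\newcommand{\eps}{\varepsilon}
\newcommand{\PMM}{\mathrm{PMM}}
\DeclareMathOperator{\tr}{tr}

\title{\bfseries A Kiefer--Wolfowitz Theorem Without Fisher Information:\\
Optimal Design up to a Universal Constant\\ for Dose-Dependent Log-Concave Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the shape of the regression error changes with the dose, optimal designs are available for the Polynomial Maximization Method ($\PMM$) at a fixed degree and for a known error field. We determine, up to a universal constant, the best precision open to any sequential design and any estimator. The error densities are assumed log-concave, and their Fisher information may be infinite. With $N\ge2p$ observations and $p$ coefficients, divide the regressor at each dose by the Hellinger resolution of the error law at sample size $\lfloor N/2p\rfloor$. For a known field, the exact $D$-optimal design on $2p$ strata for these regressors is both $D$-optimal and resolution-weighted $G$-optimal among all sequential procedures, up to a factor that depends on neither $N$, $p$, the regressors nor the field. For symmetric errors the resolution is equivalent to an explicit function of the moments, and a $\PMM$ equation of dose-dependent degree, built from the true moments, attains it. If the field is symmetric but unknown and there are $K$ candidate doses, a sequential design loses at most a factor of order $K/p+\log^2(2p)$, once $N$ is a large multiple of $K+p\log^2(2p)$. For regressors of bounded leverage, a worst-case loss of order $K/p$ under $G$, and $K/p^2$ under $D$, is unavoidable however large $N$ is. In the Beta-error example where the third-order design gains $4.7\%$, the optimal total mean squared error is of order $(\log N)^4/N^2$, while no estimator on the third-order design improves on the order $1/N$.
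\end{abstract}

\section{Introduction}
\label{sec:intro}

In a dose--response experiment some doses are more informative than others for two reasons. One is the geometry of the regressors, which the equivalence theorem of Kiefer and Wolfowitz \cite{kw} describes. The other is the error law, which may change along the dose range. Classical theory handles the second by attaching one number to each dose, an inverse variance or a Fisher information, and by assuming that precision grows in proportion to the number of observations.

One line of work attaches the number to a particular estimator. Gao and Zhou \cite{gz} did so for second-order least squares \cite{wl}. Zabolotnii \cite{z} did so for Kunchenko's Polynomial Maximization Method \cite{kun} of degree $S$, under \emph{cumulant heteroscedasticity}: the variance is constant, while the higher cumulants vary with the dose. For symmetric errors he showed that the optimal design can first move at degree three. In his example, a quadratic model whose errors run from nearly Gaussian to uniform, the move gains $4.7\%$. He attributes the small size of the gain to the inability of a fixed degree to use the edge of the uniform law. He leaves open the choice of the degree and, as the first next step, design under an unknown field.

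Behind these points lies a question that does not refer to an estimator. How much precision can any experiment extract from a dose-dependent error shape, and where should the observations be placed to extract it? Replacing the degree-$S$ weight by the Fisher information does not answer it. In the example just mentioned the Fisher information is infinite on a seventh of the dose range, and the rate of convergence itself changes from dose to dose. Information is then not additive in the design, and it is not evident that replicated designs, linear pooling or non-sequential allocation are adequate.

This paper answers the question for log-concave errors, up to universal constants and at every sample size $N\ge2p$.

\paragraph{Contributions}
\begin{itemize}
\item For a known field of log-concave densities, symmetric or skewed, we prove a Kiefer--Wolfowitz theorem with no regularity condition (Theorem~\ref{thm:kw}). One replicated design, with a stratify-and-pool estimator, is within a universal constant of every sequential procedure under the $D$-criterion and a weighted $G$-criterion. It is within a factor of order $p^2$ under every linear criterion.
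\item For symmetric log-concave errors we give a rule for the degree. A polynomial estimating equation of that degree, with coefficients computed from the true moments, has a unique root and attains the optimal risk up to a constant (Theorem~\ref{thm:pmm}). With a known field, stratify-and-pool $\PMM$ is therefore optimal in the sense of the first item.
\item For an unknown symmetric log-concave field on $K$ doses we bound the cost of not knowing it from both sides (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Under the $G$-criterion the worst-case cost has exact order $K/p$ when the leverages are bounded, $K\ge p\log^2(2p)$ and $N$ is a large multiple of $K$.
\item We find the optimal rate in the example of \cite{z} (Proposition~\ref{prop:kurt}). The gain from moving the design is of order at least $N/(\log N)^4$, and all but one logarithm of it is available without knowing the field.
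\end{itemize}

\paragraph{Positioning}
The closest design paper besides \cite{z} is that of Lin, Martin and Yang \cite{lmy}. They define a Hellinger information for non-regular models, derive a local minimax lower bound from it, and optimise that bound over non-sequential designs. Here the lower bound is matched by an estimator, covers sequential designs, lets the order of non-regularity vary with the dose, and has constants free of the dimension.

The closest estimation papers concern a single location parameter. Kao, Xu and Zhang \cite{kxz} obtain rates faster than $n^{-1/2}$ by selecting one $L_\gamma$ loss from the data; the use of high powers to reach an edge is their idea. Compton and Valiant \cite{cv} attain the Hellinger modulus up to logarithms for unknown symmetric log-concave mixtures. Wang and Gao \cite{wg} obtain instance-optimal adaptation for symmetric log-concave laws by combining mid-summaries at dyadic quantile levels. Our Lemmas~\ref{lem:hazard} and~\ref{lem:block} are versions of their ideas, proved here in the mean-square form that pooling requires. We claim no new rate for the one-sample problem.

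\section{Background}
\label{sec:background}

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Constants with a subscript are universal and fixed.

\subsection{The model and the criteria}

The regressor $\bef:\X\to\R^p$ is continuous on a compact metric space $\X$, possibly finite, and its values span $\R^p$. An observation at dose $x$ is
\[
y=\bef(x)^\top\btheta+\eps,\qquad \btheta\in\R^p,
\]
where, given the past, $\eps$ has density $q_x$. We call $(q_x)_{x\in\X}$ the \emph{error field}.

\begin{assumption}[Log-concave field]
\label{ass:lc}
Every $q_x$ is log-concave, and $x\mapsto q_x$ is continuous in $L^1$.
\end{assumption}

The assumption is in force in the whole paper. It covers the Gaussian, Laplace, logistic and uniform laws, and the Beta and Gamma families of \cite{z}. The variance may depend on $x$. The field is \emph{symmetric} if every $q_x$ is even.

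A \emph{procedure} chooses doses $x_1,\dots,x_N$, each as a measurable function of the earlier responses and of an independent randomiser, and returns an estimate $\hat\btheta$. Write $\bR(\btheta)=\E_{\btheta}(\hat\btheta-\btheta)(\hat\btheta-\btheta)^\top$. The $D$-risk of the procedure is
\[
\cD=\inf\Big\{(\det\bV)^{1/p}:\ \bV\succ0,\ \sup_{\btheta}\tr\{\bV^{-1}\bR(\btheta)\}\le p\Big\}.
\]
When $\bR$ does not depend on $\btheta$ this is the usual $(\det\bR)^{1/p}$. The definition prevents a biased estimator from scoring well through a singular $\bR(\btheta)$. If $\bar\bR$ is the average of $\bR(\btheta)$ under any prior, the arithmetic--geometric mean inequality gives
\begin{equation}
\label{eq:bayesD}
\cD\ge(\det\bar\bR)^{1/p}.
\end{equation}

\subsection{Polynomial maximization and its design matrix}

A degree-$S$ $\PMM$ location estimator solves $\sum_i\psi(y_i-\mu)=0$ for a polynomial $\psi$ of degree $S$ whose coefficients depend on the error moments up to order $2S$. For fixed $S$ and optimal coefficients its asymptotic variance is $\sigma^2g_S/n$, with $g_S\le1$. The stratify-and-pool estimator of \cite{z} fits a location at each support point and combines the fits by weighted least squares. At constant variance its asymptotic covariance is $\sigma^2N^{-1}\bM_{g_S}(\xi)^{-1}$, where
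\begin{equation}
\label{eq:Mg}
\bM_g(\xi)=\int g(x)^{-1}\bef(x)\bef(x)^\top d\xi(x).
\end{equation}
We keep this architecture and change the field $g$.

\subsection{Log-concave laws and their resolution}

We take log-concave densities upper semicontinuous and use the following standard facts \cite{lv,sw}. Marginals, convolutions, distribution functions and survival functions of log-concave densities are log-concave. A log-concave density with standard deviation $s$ is at most $1/s$ everywhere and at least $c/s$ at its mean. Its $r$th absolute central moment is at most $s^r$ times a constant depending only on $r$.

For a log-concave density $q$ put
\[
\rho(t)=\int\sqrt{q(y)q(y-t)}\,dy,\qquad
H^2(t)=\int\big\{\sqrt{q(y)}-\sqrt{q(y-t)}\big\}^2dy=2\{1-\rho(t)\}.
\]
The function $\rho$ is even, continuous and log-concave. It is below one for $t\ne0$ and vanishes at infinity.

\begin{definition}[Resolution]
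For real $n\ge1$, the \emph{resolution} $\omega(n)$ of $q$ is the unique $t>0$ with $\rho(t)^n=e^{-1}$. For $q=q_x$ we write $\omega_x(n)$.
\end{definition}

This is the Hellinger modulus of Le Cam \cite{lecam} and of Donoho and Liu \cite{dl}: the smallest shift that $n$ observations can detect. Convexity of $-\log\rho$ gives
\begin{equation}
\label{eq:scale}
\omega(n)\le\omega(m)\le\frac nm\,\omega(n)\quad(1\le m\le n),
\qquad \rho(t)^n\le e^{-t/\omega(n)}\quad(t\ge\omega(n)).
\end{equation}
The definition, the monotonicity of $H$ and the triangle inequality give
\begin{equation}
\label{eq:H}
\frac{5}{4n}\le H^2(\omega(n))\le\frac2n,\qquad H(t)\le(1+|t|/r)\,H(r)\quad(r>0).
\end{equation}
As $n\to\infty$, $n\,\omega(n)^2\to8/I$, where $I\le\infty$ is the Fisher information. For a uniform law $\omega(n)$ is of order $1/n$.

\subsection{Non-regular and sequential design}

Regression with an error density that has an edge was studied by Smith \cite{smith}, and its design theory begins with \cite{lmy}. Compton and Schramm \cite{cs} study finite-sample adaptation to an unknown error law in linear regression, with the covariates given. Sequential designs that learn unknown variances are analysed in \cite{ags,fpvp}, where the oracle risk is approached as $N$ grows. Section~\ref{sec:unknown} shows that an unknown shape behaves differently. Bounding the information of a sequential experiment one observation at a time is a familiar device for Gaussian errors; see, for example, \cite{acd}.

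\section{The resolution-weighted design}
\label{sec:kw}

Let $N\ge2p$ and put $n=\lfloor N/2p\rfloor$, so that $N/n\le4p$.

\begin{definition}[Resolution design]
Let $\bh(x)=\bef(x)/\omega_x(n)$. A \emph{resolution design} takes $n$ observations at each of $2p$ doses $x_1^*,\dots,x_{2p}^*$, not necessarily distinct, that maximise the determinant of
\[
\bS_N^{-1}:=\sum_{k=1}^{2p}\bh(x_k^*)\bh(x_k^*)^\top .
\]
The $G$-risk of a procedure is
\[
\cG=\sup_{\btheta}\ \max_{x\in\X}\ \frac{\E_{\btheta}\{\bef(x)^\top(\hat\btheta-\btheta)\}^2}{\omega_x(n)^2}.
\]
\end{definition}

The quantity $\cG$ takes the place of the standardised prediction variance. A bounded $\cG$ says that the mean response at every dose is estimated as well as if that dose had received a $1/p$ share of the whole experiment.

The lower bound rests on the fact that one observation says little about a shift that is already known to within the resolution.

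\begin{lemma}[Information in one observation]
\label{lem:one}
Let $\eps$ have a log-concave density with resolution $\omega$, let $m\ge1$, and let $Z$ be independent of $\eps$ with $\E|Z-\E Z|^3\le2\,\omega(m)^3$. Then the mutual information between $Z$ and $Z+\eps$ is at most $C/m$.
\end{lemma}

The proof is in Appendix~\ref{app:one}. The Kullback--Leibler divergence between two shifts of $q$ can be infinite, so the usual pairwise bound is not available.

\begin{proposition}[A bound for all sequential procedures]
\label{prop:seq}
Let $m\ge1$, and let $\bS\succ0$ satisfy $\bef(x)^\top\bS\bef(x)\le\omega_x(m)^2$ for all $x\in\X$. For every procedure with $N$ observations, the average $\bar\bR$ of $\bR(\btheta)$ under the prior $N(0,\bS)$ satisfies
\[
\det\bar\bR\ge e^{-CN/m}\det\bS,\qquad \bar\bR\succeq e^{-CN/m}\,\bS .
\]
\end{proposition}

\begin{proof}
Condition on the randomiser and on $y_1,\dots,y_{t-1}$, which fixes $x_t$. The posterior density of $\btheta$ is proportional to the Gaussian prior times $\prod_{i<t}q_{x_i}(y_i-\bef(x_i)^\top\btheta)$, and this product is log-concave in $\btheta$. By the Brascamp--Lieb moment inequality \cite[Theorem~5.1]{bl}, multiplying a Gaussian density by a log-concave function and renormalising does not increase the absolute central moments of order at least one of any linear functional. Hence $Z=\bef(x_t)^\top\btheta$ has posterior third absolute central moment at most $2\,\omega_{x_t}(m)^3$, whichever dose was selected.

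By Lemma~\ref{lem:one} and the chain rule, the mutual information between $\btheta$ and all the data is at most $CN/m$. For a matrix $\mathbf A$ of full row rank, the entropy of $\mathbf A(\btheta-\hat\btheta)$ is therefore at least that of $\mathbf A\btheta$ minus $CN/m$. The Gaussian law maximises entropy at given second moments, so
\[
\det(\mathbf A\bar\bR\mathbf A^\top)\ge e^{-2CN/m}\det(\mathbf A\bS\mathbf A^\top).
\]
Take for $\mathbf A$ the identity matrix, and then an arbitrary non-zero row vector.
\end{proof}

\begin{theorem}[Kiefer--Wolfowitz theorem for log-concave fields]
\label{thm:kw}
Let Assumption~\ref{ass:lc} hold and let $N\ge2p$.
\begin{enumerate}
\item[(a)] \emph{(Attainment.)} For all $x$, $\bef(x)^\top\bS_N\bef(x)\le\omega_x(n)^2$. If the field is known, a stratify-and-pool estimator on the resolution design is unbiased with covariance at most $4\bS_N$. It has $\cG\le4$ and $\cD\le4(\det\bS_N)^{1/p}$.
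\item[(b)] \emph{($D$- and $G$-optimality.)} Every sequential procedure, even one that knows the field, satisfies
\[
c\ \le\ \frac{\cD}{(\det\bS_N)^{1/p}}\ \le\ 2\,\cG .
\]
\item[(c)] \emph{(Linear criteria.)} Every sequential procedure satisfies $\sup_{\btheta}\tr\{\mathbf L\bR(\btheta)\}\ge c\,p^{-2}\tr(\mathbf L\bS_N)$ for every $\mathbf L\succeq0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We use the exchange argument for exact designs \cite{fed,mstx}. Adding $\bh(x)$ to the $2p$ vectors multiplies the determinant by $1+\bh(x)^\top\bS_N\bh(x)$. The leverages of the resulting $2p+1$ vectors sum to $p$, so one of them is below $\frac12$. Deleting that vector multiplies the determinant by more than $\frac12$. Maximality forces $\bh(x)^\top\bS_N\bh(x)\le1$.

In a stratum with location $\mu$, let $\tilde\mu$ be the midpoint of the interval of maximisers of the likelihood $\ell$. Since $\ell$ is log-concave, $\tilde\mu\ge\mu+t$ implies $\ell(\mu+t)\ge\ell(\mu)$ for $t>0$. By Markov's inequality for $\{\ell(\mu+t)/\ell(\mu)\}^{1/2}$, this has probability at most $\rho(t)^n$. The same holds on the left, and \eqref{eq:scale} gives
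\[
\E(\tilde\mu-\mu)^2\le\omega(n)^2\Big(1+4\int_1^\infty se^{-s}ds\Big)\le4\,\omega(n)^2 .
\]
The estimator is equivariant, so its bias is a known constant. Subtract the bias to obtain $\hat\mu_k$ in stratum $k$, and put
\begin{equation}
\label{eq:pool}
\hat\btheta=\bS_N\sum_{k=1}^{2p}\omega_{x_k^*}(n)^{-2}\,\bef(x_k^*)\,\hat\mu_k .
\end{equation}
The strata are independent, so $\hat\btheta$ is unbiased with covariance at most $4\bS_N$.

(b) Apply Proposition~\ref{prop:seq} with $\bS=\bS_N$ and $m=n$, as (a) permits. Since $N/n\le4p$, taking $p$th roots and using \eqref{eq:bayesD} gives the left inequality. For the right one,
\[
\tr\{\bS_N^{-1}\bR(\btheta)\}=\sum_k\bh(x_k^*)^\top\bR(\btheta)\,\bh(x_k^*)\le2p\,\cG,
\]
so $\bV=2\cG\,\bS_N$ is admissible in the definition of $\cD$.

(c) By \eqref{eq:scale}, $\omega_x(n)\le4p\,\omega_x(N)$. Apply Proposition~\ref{prop:seq} with $\bS=\bS_N/(4p)^2$ and $m=N$.
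\end{proof}

One matrix thus has two roles. It bounds the covariance of the estimator, and the equivalence inequality in (a) makes it a least favourable prior covariance against every dose at once.

\begin{remark}[The effective reduction field]
At constant variance put $g^{(n)}(x)=n\,\omega_x(n)^2/(8\sigma^2)$, which is one for Gaussian errors. By (a), $\tr(\bS_N\int\bh\bh^\top d\xi)\le1$ for every $\xi$. Hence $(\det\bS_N)^{-1/p}$ lies between $p$ and $2p$ times $\max_\xi(\det\int\bh\bh^\top d\xi)^{1/p}$. In the notation \eqref{eq:Mg}, the least $D$-risk of any procedure is therefore
\[
\cD_N^*\asymp\frac{\sigma^2}{N}\,\min_\xi\,\{\det\bM_{g^{(n)}}(\xi)\}^{-1/p}.
\]
The matrix of \cite{z} governs all procedures once its field is allowed to depend on $N/p$.
\end{remark}

\begin{remark}[Approximate weights]
\label{rem:approx}
Theorem~\ref{thm:kw} remains true, with other universal constants, if $\omega_x(n)$ is replaced by a function within a universal factor of it and the determinant is maximised only to within a factor of two. The exchange argument then gives $\bh^\top\bS_N\bh\le3$, and the priors are rescaled by a constant. Any unbiased stratum estimators with variance at most $C\omega_x(n)^2$ may be used in \eqref{eq:pool}.
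\end{remark}

\section{Which degree does a dose need?}
\label{sec:pmm}

Theorem~\ref{thm:kw} uses the densities. For symmetric errors the moments are enough, both to compute the design and to fit it.

Let $q$ be symmetric and log-concave, with moments $m_r$. We use only the powers $j\in\mathcal O=\{1,3,7,15,\dots\}$, and put
\[
\pi_j=\frac{m_{j-1}^2}{m_{2j-2}},\qquad \iota_j=\frac{j^2m_{j-1}^2}{m_{2j}}.
\]
The number $\iota_j$ is the information of the estimating function $t^j$. The number $n\pi_j$ is the effective number of observations behind its sample slope. By log-convexity of absolute moments, $\pi_j$ is non-increasing.

Let $S(n)$ be the largest $j\in\mathcal O$ with $n\pi_j\ge C_0$, and let $S(n)=1$ if there is none. Define
\begin{equation}
\label{eq:psi}
\psi_n(t)=\sum_{j\in\mathcal O,\ j\le S(n)}\frac{j\,m_{j-1}}{m_{2j}}\,t^j,
\qquad J_n=\sum_{j\in\mathcal O,\ j\le S(n)}\iota_j .
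\end{equation}
The coefficients solve the diagonal part of Kunchenko's normal equations on these powers. They are positive, so $\psi_n$ is strictly increasing and the estimating equation has exactly one root.

\begin{theorem}[A growing degree attains the resolution]
\label{thm:pmm}
There is a universal $C_0$ such that the following holds for every symmetric log-concave $q$ and every $n\ge1$. If $y_1,\dots,y_n$ are independent with density $q(\cdot-\mu)$, the root $\hat\mu$ of $\sum_i\psi_n(y_i-\hat\mu)=0$ is unbiased, and
\[
\E(\hat\mu-\mu)^2\ \asymp\ \frac1{nJ_n}\ \asymp\ \omega(n)^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:pmm}. Remark~\ref{rem:approx} now gives the design statement.

\begin{corollary}[Optimality of stratify-and-pool $\PMM$]
For a known symmetric log-concave field and $N\ge2p$, choose the $2p$ strata with $\bh(x)=\{nJ_n(x)\}^{1/2}\bef(x)$. Fit each stratum by \eqref{eq:psi}, and pool with weights $J_n(x)$. This procedure uses only moments. Its $D$- and $G$-risks are within a universal constant of the least risks of any sequential procedure.
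\end{corollary}

Letting $n\to\infty$ in Theorem~\ref{thm:pmm} also shows that the Fisher information of a symmetric log-concave law satisfies $I\asymp\sum_{j\in\mathcal O}\iota_j$, the two sides being infinite together.

\section{What does an unknown field cost?}
\label{sec:unknown}

In this section $\X$ consists of $K\ge p$ doses. The experimenter knows only that each $q_x$ is symmetric and log-concave. No relation between the laws at different doses is assumed.

\begin{theorem}[Design under an unknown field]
\label{thm:upper}
Put $B=K+p\log^2(2p)$ and let $N\ge C_1B$. There is a sequential procedure, not depending on the field, such that for every symmetric log-concave field, every $\btheta$ and every $x\in\X$,
\begin{equation}
\label{eq:instance}
\E_{\btheta}\{\bef(x)^\top(\hat\btheta-\btheta)\}^2\le C\,\frac pB\,\omega_x(N/B)^2 .
\end{equation}
In particular, $\cG$ and $\cD/\cD_N^*$ are at most $C\{K/p+\log^2(2p)\}$.
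\end{theorem}

The procedure, given in Appendix~\ref{app:upper}, is an exchange algorithm run on the data. Every dose receives a small pilot, which yields a rough estimate of its resolution. A dose is tested further only when the algorithm wants to add it to the design. Each failed test costs a bounded number of pilots on average, and few tests are passed. This avoids the factor $\log K$ that an accurate pilot at every dose would cost. The strata are fitted by mid-summaries, not by \eqref{eq:psi}.

For the converse let $\bM_0=K^{-1}\sum_{x}\bef(x)\bef(x)^\top$ and
\[
\kappa=p^{-1}\max_x\bef(x)^\top\bM_0^{-1}\bef(x)\ \ge1 .
\]
This leverage constant equals one for a full two-level factorial. For a polynomial of fixed degree on an equally spaced grid it is bounded uniformly in $K$.

\begin{theorem}[The cost is unavoidable]
\label{thm:lower}
Let $N\ge2K$. For every sequential procedure there is a symmetric log-concave field of unit variance under which
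\[
\cG\ge c\,\kappa^{-2}K/p .
\]
There is also such a field under which $\cD/\cD_N^*\ge c\,\kappa^{-2}K/p^2$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It hides a sharp edge among edges that are rounded on a scale too fine for a pilot to resolve. Since the variance is one at every dose, the loss is due to cumulant heteroscedasticity alone.

For bounded $\kappa$ and $N\ge C_1B$, the two theorems give the exact order $K/p$ under $G$ whenever $K\ge p\log^2(2p)$. For fixed $p$ they give the exact order $K$ under both criteria. The unfavourable fields depend on $N$, so there is no conflict with the asymptotic efficiency of plug-in designs at a fixed field and a fixed degree \cite[Proposition~2]{z}.

\section{Worked example}
\label{sec:example}

In the \textsc{kurt} regime of \cite{z}, $\bef(x)=(1,x,x^2)^\top$ on $[0,1]$. The error at $x$ is a centred $\mathrm{Beta}(a,a)$ variable of unit variance, with $a=8-7x$. The least-squares design is supported on $\{0,0.50,1\}$ and the third-order design on $\{0,0.54,1\}$.

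\begin{proposition}[The full gain in the \textsc{kurt} regime]
\label{prop:kurt}
For all sufficiently large $N$:
\begin{enumerate}
\item[(a)] Over all sequential procedures,
\[
\inf\,\sup_{\btheta}\E_{\btheta}\|\hat\btheta-\btheta\|^2\asymp\frac{(\log N)^4}{N^2},
\qquad \cD_N^*\asymp\frac{(\log N)^2}{N^2}.
\]
Both orders are attained by the estimator of Theorem~\ref{thm:pmm} on equal strata at the doses $1$, $1-1/\log N$ and $1-2/\log N$.
\item[(b)] A procedure that knows only that the field is symmetric and log-concave attains a total mean squared error of at most $C(\log N)^5/N^2$.
\item[(c)] On a fixed finite support with at most two doses in $[6/7,1]$, every estimator has maximal total mean squared error at least $c'/N$, where $c'>0$ depends on the support.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $d=1-x$ and $\bar a=\min(a,3/2)$. Uniformly in $a\in[1,8]$, the mass within distance $t\le1$ of an endpoint of the error support is of order $t^a$. Hence $H^2(t)\ge ct^a$ there, and $\omega_x(N)\le CN^{-1/a}$. In the notation of Appendix~\ref{app:pmm}, $\Lambda(w)\asymp w^{-1/a}\le w^{-1/\bar a}$, so Lemma~\ref{lem:hazard} gives $\omega_x(N)\ge cN^{-1/\bar a}$. Since $1-1/a\le7d$ and $1-1/\bar a\ge d/3$,
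\[
c\,N^{-1}e^{(d\log N)/3}\le\omega_x(N)\le C\,N^{-1}e^{7d\log N}.
\]

(a) Consider the Gaussian prior defined by $\bef(x)^\top\btheta=cN^{-1}\sum_{i=0}^2Z_i\,(d\log N)^i$, with independent standard normal $Z_i$. For small $c$ it satisfies the hypothesis of Proposition~\ref{prop:seq} with $m=N$. Its covariance has trace of order $(\log N)^4/N^2$ and determinant of order $(\log N)^6/N^6$, which gives the lower bounds.

At the three stated doses, Theorem~\ref{thm:pmm} gives variances at most $C/N^2$. Interpolation then estimates the coefficient of $d^i$ with variance at most $C(\log N)^{2i}/N^2$. The change of basis from the powers of $d$ to those of $x$ is fixed and has determinant $\pm1$, which gives the upper bounds.

(b) Apply Theorem~\ref{thm:upper} to the grid of step $1/\lceil\log N\rceil$. At its last three doses the prediction error is at most $C(\log N)/N^2$. Interpolate as in (a).

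(c) Move $\btheta$ along a non-zero quadratic that vanishes at the doses in $[6/7,1]$. At the other doses $a>2$, so the Fisher information is finite, and the two-point bound gives the order $1/N$.
\end{proof}

Part (c) applies to both designs of \cite{z}. At degree three, weight leaves the top dose. Over all degrees, the optimal rate is reached by moving the whole experiment to within $O(1/\log N)$ of it.

\section{Discussion and limitations}
\label{sec:discussion}

\paragraph{The results concern orders of magnitude}
The constants are universal, but we have not optimised them and they may be large. The theorems do not decide between designs that differ by a few per cent, and they do not say at which $N$ the design of Proposition~\ref{prop:kurt} overtakes the third-order one. That design also relies on the quadratic model holding exactly.

\paragraph{Criterion-dependence}
The dimension-free statement is for $D$ and $G$. For the $A$-criterion and other linear criteria we lose a factor of order $p^2$. This settles the rate in $N$ for fixed $p$, but leaves a dimension-free $A$-optimal theory open.

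\paragraph{What is assumed known}
Theorem~\ref{thm:pmm} uses the true moments, and we do not prove it for sample moments. Theorem~\ref{thm:upper} needs no knowledge of the field, but it needs exact symmetry. It is not known to be sharp under $G$ when $K$ is much smaller than $p\log^2(2p)$, or under $D$ when $p$ grows.

\paragraph{The role of log-concavity}
Log-concavity keeps the posterior no wider than the prior in every direction. This is what prevents a sequential design from finding a more informative dose as the data arrive. We make no claim for heavy-tailed or multimodal errors.

\section{Conclusion}

For a known log-concave field, one number per dose determines a design that is $D$- and $G$-optimal up to a universal constant: the resolution of the error law at a sample size of order $N/p$. Under these criteria, sequential allocation, unreplicated doses and nonlinear pooling can improve on that design only by a constant. For symmetric errors the number can be read from the moments, and polynomial maximization attains it when the degree follows the dose and the stratum size. If a symmetric field on $K$ doses has to be learned, the worst-case $G$-cost is of order $K/p$ in the range where our bounds meet, and it does not disappear as $N$ grows.

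\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma~\ref{lem:one}}
\label{app:one}

We may assume $\E Z=0$. Let $r=\omega(m)$, let $s$ be the standard deviation of $q$, let $q_*=\max q$, and let $w$ be the length of the interval $\{q\ge q_*/2\}$.

\emph{Step 1 (the resolution is at most a multiple of the width).}
By log-concavity, $\{q\ge q_*e^{-u}\}$ has length at most $w\max(1,u/\log2)$. Integrating over the levels gives $1\le2q_*w\le2w/s$. Next, split the integral defining $\rho(t)$ halfway between the two means. The Cauchy--Schwarz and Chebyshev inequalities give $\rho(t)\le4s/t$. Since $\rho(r)\ge e^{-1}$, we obtain $r\le4es\le22w$.

\emph{Step 2 (a dominating density).}
Let $\bar q$ be the convolution of $q$ with the density $(2r)^{-1}e^{-|t|/r}$. If $q(u)>0$, the set $\{q\ge q(u)/2\}$ is an interval that contains $u$ and has length at least $r/22$. Restricting the convolution to a part of it of length $r/22$ around $u$ gives $\bar q(u+z)\ge c\,q(u)e^{-|z|/r}$. Thus
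\[
q(y-z)\le Ce^{|z|/r}\,\bar q(y)\qquad\text{for all }y,z .
\]
By convexity of the squared Hellinger distance and \eqref{eq:H},
\[
\int\big\{\sqrt{q(y-z)}-\sqrt{\bar q(y)}\big\}^2dy
\le\int H^2(z-t)\,\frac{e^{-|t|/r}}{2r}\,dt\le\frac Cm\,(1+|z|/r)^2 .
\]

\emph{Step 3 (conclusion).}
If two densities satisfy $g_1\le Ag_2$, then $\mathrm{KL}(g_1\|g_2)\le C(1+\log A)\int(\sqrt{g_1}-\sqrt{g_2})^2$ \cite[Lemma~5]{bm}. Hence $\mathrm{KL}(q(\cdot-z)\,\|\,\bar q)\le C(1+|z|/r)^3/m$. The mutual information is at most the average divergence from any fixed reference density, so it is at most $C\,\E(1+|Z|/r)^3/m\le C/m$. \qed

\section{Proof of Theorem~\ref{thm:pmm}}
\label{app:pmm}

Let $q$ be symmetric and log-concave. Put $T(y)=\Pr(|\eps|>y)$ and $\lambda(y)=2q(y)/T(y)$ for $y\ge0$ with $T(y)>0$. The hazard $\lambda$ is continuous and non-decreasing, and $y\lambda(y)$ increases strictly from $0$ to $\infty$. For $0<w\le1$ define $z_w$ by $T(z_w)=w$, and put
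\[
\Lambda(w)=\lambda(z_w),\qquad
L(u)=\E\,\lambda(|\eps|\wedge z_u)^2=\int_0^1\Lambda(w\vee u)^2\,dw .
\]
The function $\Lambda$ is non-increasing and $w\Lambda(w)=2q(z_w)$ is non-decreasing. Therefore
\begin{equation}
\label{eq:Ldouble}
L(u')\le(u/u')^2L(u)\qquad(0<u'\le u\le1).
\end{equation}

\begin{lemma}[Hazard bound]
\label{lem:hazard}
For $n\ge1$, $\ \omega(n)^2\ge1/\{4nL(1/n)\}$.
\end{lemma}

\begin{proof}
Let $u=1/n$, $z=z_u$ and $t>0$. Write $\sqrt q=g_1+g_2$ with $g_2=\min\{\sqrt q,\sqrt{q(z)}\}$. The function $g_1$ is Lipschitz and vanishes outside $[-z,z]$. Log-concavity gives $|q'/q|(y)\le\lambda(|y|)$, so
\[
\|g_1-g_1(\cdot-t)\|_2^2\le t^2\|g_1'\|_2^2\le\tfrac14t^2\,\E[\lambda(|\eps|)^2;|\eps|<z].
\]
The function $g_2^2$ has total variation $2q(z)=u\lambda(z)$, so
\[
\|g_2-g_2(\cdot-t)\|_2^2\le\|g_2^2-g_2^2(\cdot-t)\|_1\le tu\lambda(z)\le\tfrac12u\{t^2\lambda(z)^2+1\}.
\]
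Thus $H^2(t)\le t^2L(u)+u$. Take $t=\omega(n)$ and use \eqref{eq:H}.
\end{proof}

We now prove the theorem. Write $\psi$, $J$, $S$ for $\psi_n$, $J_n$, $S(n)$. The constant $C_0$ is fixed in Step~3, independently of the other steps.

\emph{Step 1 (the powers are nearly orthogonal).}
By Khinchin's representation of a symmetric unimodal law, $(r+1)m_r=\E R^r$ for even $r$ and some random variable $R\ge0$. The Cauchy--Schwarz inequality for $R$ gives, for odd $i\le j$,
\[
\frac{m_{i+j}}{\sqrt{m_{2i}m_{2j}}}\le\frac{\sqrt{(2i+1)(2j+1)}}{i+j+1}\le2\sqrt{\frac{2i+1}{2j+1}},
\qquad \pi_j\le\frac2j .
\]
The first bound decays geometrically along $\mathcal O$, so
\begin{equation}
\label{eq:orth}
\E\psi(\eps)^2=\sum_{i,j}\sqrt{\iota_i\iota_j}\,\frac{m_{i+j}}{\sqrt{m_{2i}m_{2j}}}\le CJ .
\end{equation}
The second gives $S\le n$ when $C_0\ge2$. Since $m_{2j}\ge m_2m_{j-1}^2$, we also have $J\le Cn^2/m_2$.

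\emph{Step 2 (the powers collect all the information).}
For integers $k\ge-2$ define $a_k$ by $a_k\lambda(a_k)=2^{k+2}$. Put
\[
P_k=T(a_k),\qquad\lambda_k=\lambda(a_k),\qquad b_k=P_k\lambda_k^2 .
\]
Then $\lambda_k\le\lambda_{k+1}\le2\lambda_k$.

Let $k\ge1$ and $2^k\le s\le2^{k+1}$. Below $a_{k-3}$ we have $y\lambda(y)\le s/2$, so $T(y)\le P_{k-3}(a_{k-3}/y)^{s/2}$. Above $a_k$ we have $y\lambda(y)\ge2s$, so $T(y)\le P_k(a_k/y)^{2s}$. In between, $T\le P_{k-3}$. Integrating $sy^{s-1}T(y)$ over the three ranges gives
\[
\E|\eps|^s\le3\,a_k^s\,P_{k-3}.
\]
For $k=1$ and $s=2$ this yields $\lambda_1^2\le192/m_2\le CJ$. Hence $b_k\le CJ$ for $k\le1$, and $\lambda_2^2\le CJ$. For $k\ge2$ and $j=2^k-1$, apply it with $s=2j-2$ and $s=2j$. Together with $m_{j-1}\ge a_k^{j-1}P_k$, this gives
\begin{equation}
\label{eq:levels}
\pi_j\ge\frac{P_k^2}{3P_{k-3}},\qquad \iota_j\ge\frac{P_k}{192\,P_{k-3}}\,b_k .
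\end{equation}

Let $u=\min(1,384C_0/n)$ and $\mathcal K=\{k\ge2:P_k\ge u\}$. This is a finite initial segment of $\{2,3,\dots\}$, and it is empty if $u=1$. For $k\in\mathcal K$ there are two cases.
\begin{itemize}
\item If $P_k\ge P_{k-3}/128$, then \eqref{eq:levels} gives $n\pi_j\ge C_0$. So $j\le S$, and $b_k\le C\iota_j$.
\item Otherwise $b_k\le64\lambda_{k-3}^2P_{k-3}/128=b_{k-3}/2$.
\end{itemize}
Summing gives $\sum_{\mathcal K}b_k\le CJ+\frac12\sum_{\mathcal K}b_k$. If $|\eps|\wedge z_u$ lies in $(a_k,a_{k+1}]$ with $k\ge2$, then $k\in\mathcal K$. Therefore $L(u)\le\lambda_2^2+4\sum_{\mathcal K}b_k\le CJ$. By \eqref{eq:Ldouble} and Lemma~\ref{lem:hazard},
\begin{equation}
\label{eq:Jomega}
1/(nJ)\le C\,\omega(n)^2 .
\end{equation}

\emph{Step 3 (the sample slope is rarely small).}
If $S=1$, then $\hat\mu$ is the sample mean and has variance $1/(nJ)$. In this step and the next, assume $S\ge3$, so that $n\ge C_0$.

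Split the errors $\eps_i=y_i-\mu$ into two fixed groups, each of size at least $n/3$. Fix a group, a sign and a power $j\le S$. Let $W$ be the sum of $|\eps_i|^{j-1}/(nm_{j-1})$ over the errors of that group with that sign. With $c_1=e^{-2}/12$, we claim that for $C_0$ large enough
\begin{equation}
\label{eq:small}
\Pr(W\le c_1e^{-a})\le e^{-40a}+n^{-40}\qquad(a\ge1).
\end{equation}
For $j=1$ this follows from Hoeffding's inequality. For $j\ge3$ put $X=|\eps|^{j-1}$ and
\[
\varphi(s)=\E(1-e^{-sX}),\qquad \gamma(s)=s\varphi'(s)=\E(sXe^{-sX}),\qquad s_0=\E X/\E X^2 .
\]
Jensen's inequality under the size-biased law of $X$ gives $\gamma(s_0)\ge\pi_j/e$. Because $q$ is non-increasing on the positive half-line,
\[
s^{1/(j-1)}\gamma(s)=2\int_0^\infty t^{j-1}e^{-t^{j-1}}\,q\big(t\,s^{-1/(j-1)}\big)\,dt
\]
is non-decreasing in $s$. Hence
\[
\varphi(s_0e^a)\ge\int_0^a\gamma(s_0e^w)\,dw\ge e^{-2}\pi_j\min(a,j-1).
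\]
The Chernoff bound at $s=s_0e^a$ now gives
\[
\Pr(W\le c_1e^{-a})\le\exp\{c_1n\pi_j-n\varphi(s)/6\}\le\exp\{-c_1n\pi_j\min(a,j-1)\}.
\]
Here $n\pi_ja\ge C_0a$. If $j-1\ge\frac14\log n$, then $n\pi_j(j-1)\ge\frac14C_0\log n$. For smaller $j$ we use the inequality $\E|\eps|^{2r}\le\binom{2r}{r}(\E|\eps|^r)^2$, valid under a non-decreasing hazard \cite{bmp}. It gives $n\pi_j\ge n4^{-(j-1)}\ge\sqrt n$. In both cases \eqref{eq:small} follows once $C_0$, and with it $n$, is large enough.

\emph{Step 4 (the risk of the root).}
The function $\psi$ is increasing, concave on the negative half-line and convex on the positive one. If $t=\hat\mu-\mu\ge0$, then
\[
0=\sum_i\psi(\eps_i-t)\le\sum_i\psi(\eps_i)-t\sum_{\eps_i<0}\psi'(\eps_i).
\]
The mirror inequality holds if $t\le0$. For group $l=1,2$, let $\Psi_l$ be the sum of the $\psi(\eps_i)$. Let $Q_l$ be the smaller of the sums of $\psi'(\eps_i)$ over its positive and over its negative errors. Then
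\[
|t|\le|\Psi_1|/Q_2+|\Psi_2|/Q_1,
\]
and in each ratio the numerator is independent of the denominator.

Let $E_l$ be the event that all the variables $W$ of group $l$ exceed $c_1/n$. By \eqref{eq:small}, $\Pr(E_l^c)\le Cn^{-39}$ and $\E[W^{-2};E_l]\le C$. Each one-sided sum of $\psi'$ is $nJ$ times a convex combination of variables $W$, with weights $\iota_j/J$. By convexity, $\E[Q_l^{-2};E_l]\le C(nJ)^{-2}$. With \eqref{eq:orth} this gives $\E[t^2;E_1\cap E_2]\le C/(nJ)$.

On the complement use $|t|\le\max_i|\eps_i|$. By the Cauchy--Schwarz inequality this part contributes at most $C(nm_4)^{1/2}n^{-39/2}\le Cm_2n^{-19}$, which is at most $C/(nJ)$ by Step~1.

\emph{Step 5 (conclusion).}
We have shown $\E(\hat\mu-\mu)^2\le C/(nJ)$, and \eqref{eq:Jomega} bounds this by $C\omega(n)^2$. The risk of $\hat\mu$ does not depend on $\mu$, so Proposition~\ref{prop:seq} with $p=1$ and $N=m=n$ bounds it below by $c\,\omega(n)^2$. The law of $\hat\mu-\mu$ is symmetric, so $\hat\mu$ is unbiased. \qed

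\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Observations are taken in \emph{blocks} of $m$ at one dose. The first lemma follows the mid-summary idea of \cite{wg}.

\begin{lemma}[One block]
\label{lem:block}
For $m\ge82$ there are statistics $\hat\mu$ and $Z>0$ of a block, the first equivariant and the second invariant under shifts, with the following property. For every symmetric log-concave error law there is a number $0<v\le C\omega(m)^2$ such that
\[
\E\hat\mu=\mu,\qquad\Var\,\hat\mu\le Cv,\qquad\E(Z/v)^8+\E(v/Z)^8\le C .
\]
\end{lemma}

\begin{proof}
Form $41$ subsamples of size $\nu=\lfloor m/41\rfloor$. Let $k$ run over the powers of two in $[1,\nu/2]$. Let $s_k^2$ be the variance of the $k$th order statistic $Y_{(k)}$ of a subsample, and put $v=(\sum_ks_k^{-2})^{-1}$.

The density of $Y_{(k)}$ is log-concave. At the $k/(\nu+1)$-quantile of the parent law it is the product of two factors. One is the parent density, equal to $w_k\Lambda(w_k)/2$ with $w_k=2k/(\nu+1)$. The other is the $\mathrm{Beta}(k,\nu+1-k)$ density at its mean, which is at least $c(\nu+1)/\sqrt k$. Hence $s_k^{-2}\ge ck\Lambda(w_k)^2$. The intervals $[w_k,2w_k]$ cover $[w_1,1]$, so $1/v\ge c\nu L(w_1)$. By \eqref{eq:Ldouble}, Lemma~\ref{lem:hazard} and \eqref{eq:scale}, $v\le C\omega(m)^2$.

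Arrange $40$ subsamples in $20$ pairs. Let $\hat s_k^2$ be the sum over the pairs of the squared differences of their $k$th order statistics, and put $r_k=\hat s_k^2/s_k^2$. Each difference is log-concave with variance $2s_k^2$. Thus $\E r_k^8\le C$ and $\Pr(r_k\le\eta)\le C\eta^{10}$, whence $\E r_k^{-8}\le C$.

Put $Z=(\sum_k\hat s_k^{-2})^{-1}$ and $\alpha_k=v/s_k^2$, so that $\sum_k\alpha_k=1$. Then $v/Z=\sum_k\alpha_k/r_k$ and $Z/v\le\sum_k\alpha_kr_k$, which gives the moment bounds.

From the last subsample compute
\[
\hat\mu=\sum_k\frac{Z}{\hat s_k^2}\cdot\frac{Y_{(k)}+Y_{(\nu+1-k)}}2 .
\]
Its law is symmetric about $\mu$. For $k\le l$ the correlation of $Y_{(k)}$ and $Y_{(l)}$ is at most its value under the uniform law \cite{sm}, and so at most $\sqrt{k/l}$. Given the weights, the variance of $\hat\mu$ is therefore at most
\[
C\sum_k\frac{Z^2s_k^2}{\hat s_k^4}=Cv\,(Z/v)^2\sum_k\alpha_kr_k^{-2}.
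\]
The expectation of this is at most $Cv$ by the Cauchy--Schwarz inequality.
\end{proof}

\paragraph{Certifying a dose}
Let $\tau$ be the smallest power of two that is at least $2\log_2(2K)$. A \emph{test of level $u$} at a dose draws batches of $2^i$ fresh blocks for $i=0,1,\dots,\log_2\tau$. It stops and \emph{fails} at batch $i$ if the proportion of that batch with $Z>u$ exceeds
\[
\beta_i=\frac34-\frac1{i+4}.
\]
If no batch fails, the test is \emph{passed}. The rising thresholds make late failures rare at every level. The aim is that of median elimination \cite{emm}: to avoid paying for a union bound at every dose.

The level of a dose starts at the value $Z^0$ of one initial block and is doubled after each failed test. At the first passed test the dose is \emph{certified}, and its level $u^*$ is then fixed. Let $F$ be the number of blocks spent on failed tests.

\begin{lemma}[Certification]
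\label{lem:cert}
If the tests are continued until the dose is certified, then
\[
\E F^2\le C,\qquad\E(u^*)^2\le Cv^2,\qquad\Pr(u^*\le v/s)\le2(C/s)^{2\tau}\quad(s>0).
\]
\end{lemma}

\begin{proof}
Fix a level $u$ and put $\varrho=\Pr(Z>u)$. By Lemma~\ref{lem:block}, $\varrho\le C(v/u)^8$ and $1-\varrho\le C(u/v)^8$. A failure needs more than half of some batch above $u$. A pass needs at least a quarter of the last batch at or below $u$. Hence
\[
\Pr(\text{fail})\le\min\Big\{1,\sum_{i\ge0}(4\varrho)^{2^{i-1}}\Big\}\le C\min\{1,(v/u)^4\},
\]
\[
\Pr(\text{pass})\le2^\tau(1-\varrho)^{\tau/4}\le(Cu/v)^{2\tau}.
\]
Condition on $Z^0$ and sum over the levels $u=2^lZ^0$, $l\ge0$. The second bound gives the stated lower tail of $u^*$. The first gives
\[
\E[(u^*)^2\mid Z^0]\le(Z^0)^2+C\sum_uu^2\min\{1,(v/u)^4\}\le(Z^0)^2+Cv^2 .
\]

A failure at batch $i\ge1$ requires a proportion at most $\beta_{i-1}$ in batch $i-1$ and above $\beta_i$ in batch $i$. Whatever $\varrho$ is, one of these is a deviation of at least $(\beta_i-\beta_{i-1})/2$. By Hoeffding's inequality its probability is at most $\exp\{-c2^i/(i+4)^4\}$. So the cost of a test times the indicator of failure has a bounded fourth moment, uniformly in $u$. By the Cauchy--Schwarz inequality its $L^2$ norm is at most $C\min(1,v/u)$. Summing over the levels gives $\E[F^2\mid Z^0]^{1/2}\le C\{1+\log_+(v/Z^0)\}$, and so $\E F^2\le C$.
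\end{proof}

\paragraph{The procedure}
Draw one initial block at each dose. Write $u_x$ for the current level of dose $x$, and $\bh_x=\bef(x)/\sqrt{u_x}$. These vectors can only shrink as the procedure runs.
\begin{enumerate}
\item \emph{Greedy basis.} Find the $\bh_x$ farthest from the span of the vectors already selected, and test dose $x$. Select the vector if the test is passed; otherwise double $u_x$. Continue until $p$ vectors are selected. Two copies of each form a list of $2p$ vectors. Let $\bM$ denote the sum of $\bh\bh^\top$ over the current list.
\item \emph{Exchange.} While some $x$ has $\bh_x^\top\bM^{-1}\bh_x>3$, test it unless it is already certified. If the test fails, double $u_x$. Otherwise add $\bh_x$ to the list and delete a vector of least leverage.
\item \emph{Safeguard.} If the failed tests have at any time used more than $C_2K$ blocks, abandon the first two steps. Reset $u_x=Z_x^0$ for all $x$, and take a list of $2p$ vectors that maximises $\det\bM$.
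\item \emph{Main stage.} Draw $\lceil B/p\rceil$ fresh blocks for each entry of the list and average their estimates $\hat\mu$. Pool the $2p$ averages by least squares with weights $1/u_x$.
\end{enumerate}

\paragraph{The budget}
We count exchanges as in the construction of barycentric spanners \cite{ak}. Let $d_1,\dots,d_p$ be the distances selected in the first step. The initial determinant is $2^p\prod_id_i^2$. In the Gram--Schmidt basis of the selected vectors, the $i$th coordinate of every $\bh_x$ is from then on at most $d_i$ in absolute value. By Hadamard's inequality, $\det\bM\le(2p)^p\prod_id_i^2$ throughout the second step.

As in the proof of Theorem~\ref{thm:kw}(a), each exchange more than doubles $\det\bM$. So there are at most $p\log_2p$ exchanges and at most $p\log_2(2p)$ passed tests. A test uses fewer than $2\tau$ blocks. The total number of blocks is therefore at most
\[
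C\{K+p\log(2p)\log(2K)+B\}\le C_3B,
\]
where we used $2\log(2p)\log(K/p)\le\log^2(2p)+\log^2(K/p)$. Take $m=\lfloor N/(C_3B)\rfloor$, which is at least $82$ when $C_1$ is large enough.

\paragraph{The risk}
Give each dose its own independent stream of blocks for certification. Then $u_x^*$ and $F_x$ are defined for all $x$, however far the procedure runs. They are independent over $x$, and $u_x\le u_x^*$ at all times. Let $A$ be the event that the safeguard is used. By Lemma~\ref{lem:cert} and Chebyshev's inequality, $\Pr(A)\le\Pr(\sum_xF_x>C_2K)\le1/K$ when $C_2$ is large enough.

Put $\Gamma=\max_xv_x/u_x^*$ and $\Gamma_0=\max_xv_x/Z_x^0$. Lemma~\ref{lem:cert} gives $\Pr(\Gamma\ge s)\le2K(C/s)^{2\tau}\le(2C/s)^{2\tau}$. Since $\tau\ge2$, it follows that $\E\Gamma^2\le C$. Lemma~\ref{lem:block} gives $\E\Gamma_0^8\le CK$.

Given everything before the main stage, $\hat\btheta$ is unbiased. Its covariance is at most $C(p/B)\bM^{-1}$ times the largest ratio $v_x/u_x$ in the list. Off $A$ the listed doses are certified and $\bef(x)^\top\bM^{-1}\bef(x)\le3u_x^*$ for all $x$. On $A$ the exchange argument gives $\bef(x)^\top\bM^{-1}\bef(x)\le Z_x^0$. By H\"older's inequality,
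\[
\E\{\bef(x)^\top(\hat\btheta-\btheta)\}^2
\le\frac{Cp}{B}\big(\E[\Gamma u_x^*]+\E[\Gamma_0Z_x^0;A]\big)
\le\frac{Cp}{B}\,v_x\,\big(1+K^{1/8}K^{-3/4}\big).
\]
Since $v_x\le C\omega_x(N/B)^2$, this is \eqref{eq:instance}. By \eqref{eq:scale}, $\omega_x(N/B)\le C(B/p)\,\omega_x(n)$, so $\cG\le CB/p$. Theorem~\ref{thm:kw}(b) transfers the bound to $\cD/\cD_N^*$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We combine the hidden-arm argument of bandit lower bounds \cite{mt} with the van Trees inequality \cite{gl}, restricted to an event.

\emph{Step 1 (two error laws).}
For $0<\delta\le\frac12$ define densities on $[-1,1]$ by
\[
q_0(y)\propto\min\{1,(1-|y|)/\delta\}^2,\qquad q_1(y)\propto e^{-\gamma y^2}.
\]
Both are symmetric and log-concave. The variance of $q_0$ lies in $[\frac13-C\delta,\frac13)$ and is bounded away from zero. The variance of $q_1$ decreases from $\frac13$ to $0$ with a negative derivative in $\gamma$. So some $0<\gamma\le C\delta$ makes the two variances equal. Then:
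\begin{itemize}
\item $q_1\ge e^{-C\delta}q_0$ everywhere;
\item $q_0$ has Fisher information $I_0\le C/\delta$;
\item $q_1\ge c$ on its support, so its resolution is at most $C/n$.
\end{itemize}
Rescale both laws to unit variance, which changes only the constants.

\emph{Step 2 (a rarely sampled set does not help).}
Let $\E_0$ refer to the field that equals $q_0$ at every dose, with the prior $N(0,(NI_0\bM_0)^{-1})$. Let $\mathbf s$ be the gradient in $\btheta$ of the logarithm of the joint density of $\btheta$ and the data. It is the prior score plus a sum of martingale differences. Thus
\[
\bJ:=\E_0\,\mathbf s\mathbf s^\top=NI_0\bM_0+I_0\,\E_0\sum_{t\le N}\bef(x_t)\bef(x_t)^\top,
\qquad \tr(\bM_0^{-1}\bJ)\le C\kappa pN/\delta .
\]

For $U\subset\X$ let $N_U$ be the number of observations taken in $U$, and suppose $\E_0N_U\le1/\delta$. The event $E=\{N_U\le2/\delta\}$ depends only on the data and the randomiser, and it has probability at least $\frac12$. Integration by parts in $\btheta$ shows that $\E_0[\mathbf 1_E(\hat\btheta-\btheta)\mathbf s^\top]$ is this probability times the identity matrix. The Cauchy--Schwarz inequality then gives
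\[
\E_0[\mathbf 1_E(\hat\btheta-\btheta)(\hat\btheta-\btheta)^\top]\succeq\tfrac14\bJ^{-1}.
\]
Now put $q_1$ on $U$ and keep $q_0$ elsewhere. On $E$ the new joint density is at least $e^{-2C}$ times the old one. Under the new field, therefore,
\begin{equation}
\label{eq:hidden}
\bar\bR\succeq c\,\bJ^{-1}.
\end{equation}

\emph{Step 3 (the $G$-criterion).}
Take $\delta=K/(2\kappa N)$, and write $\ell_x=\bef(x)^\top\bM_0^{-1}\bef(x)$. These numbers sum to $Kp$, and each is at most $\kappa p$. Let $\X'$ be the set of doses with $\E_0N_{\{x\}}\le1/\delta$. At most $K/(2\kappa)$ doses lie outside it, so $\sum_{\X'}\ell_x\ge Kp/2$. Moreover,
\[
\ell_x^2\le\{\bef(x)^\top\bJ^{-1}\bef(x)\}\,\{\bef(x)^\top\bM_0^{-1}\bJ\bM_0^{-1}\bef(x)\},
\]
and the second factors sum over $\X$ to $K\tr(\bM_0^{-1}\bJ)$. By the Cauchy--Schwarz inequality, some $x\in\X'$ has
\[
\bef(x)^\top\bJ^{-1}\bef(x)\ge\frac{p^2}{4\tr(\bM_0^{-1}\bJ)}\ge\frac{c\,pK}{\kappa^2N^2}.
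\]
Take $U=\{x\}$. Under the new field $\omega_x(n)^2\le Cp^2/N^2$, and \eqref{eq:hidden} gives $\cG\ge c\kappa^{-2}K/p$.

\emph{Step 4 (the $D$-criterion).}
Take $\delta=K/(4\kappa pN)$. Draw a set $U$ of $p$ doses with probability $\Delta_U/\det(K\bM_0)$, where $\Delta_U=\det\sum_{x\in U}\bef(x)\bef(x)^\top$. By the Cauchy--Binet formula this is a probability distribution, and it includes $x$ with probability $\ell_x/K\le\kappa p/K$.

By Markov's inequality, $\E_0N_U>1/\delta$ with probability at most $\frac14$. The sets with $\Delta_U<\frac12p!\det\bM_0$ have total probability at most $\binom Kp\,p!/(2K^p)\le\frac12$. Fix a set $U$ with neither property. Under the corresponding field, \eqref{eq:bayesD} and \eqref{eq:hidden} give
\[
\cD\ge c(\det\bJ)^{-1/p}\ge\frac{c\,p\,(\det\bM_0)^{-1/p}}{\tr(\bM_0^{-1}\bJ)}
\ge\frac{cK}{\kappa^2pN^2}\,(\det\bM_0)^{-1/p}.
\]
Comparing the resolution design with two copies of $U$ in Theorem~\ref{thm:kw}(a) gives
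\[
\cD_N^*\le C\,\frac{p^2}{N^2}\,\Delta_U^{-1/p}\le\frac{Cp}{N^2}\,(\det\bM_0)^{-1/p}.
\]
The ratio is at least $c\kappa^{-2}K/p^2$. \qed

\end{document}
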